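\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}

\title{The True Privacy Loss of Gaussian $\ell_1$-Descent for Set Union:\\
\emph{Tight Exponents for Fixed and Secret User Orders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Policy Gaussian algorithm of Gopi et al.\ for differentially private set union performs best in experiments with the $\ell_1$-descent update policy. Kulkarni recently showed that the privacy proof for this policy is wrong: on a small instance, the sensitivity is about $1.032$ instead of at most $1$. This left open whether slightly more noise repairs the algorithm, and whether its random ordering of users protects it.

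We show that both answers are no. Suppose each user holds at most $\Delta$ items and weights are cut off at $\Gamma\ge1$. We prove that the sensitivity is $\Theta(\min\{\sqrt\Delta,\sqrt\Gamma\,\Delta^{1/4}\})$. When the algorithm is calibrated for any fixed privacy target, its true privacy parameter in the worst user order is $\Theta(\sqrt{\Delta\log\Delta})$ as $\Delta\to\infty$. Our main theorem shows that this parameter remains $\Delta^{1/2\pm o(1)}$ when the order is uniformly random and secret and only the released set is observed. The lower bound holds for every water-filling policy that reuses a fixed positive fraction of the budget saved at the cutoff. The secret-order result is asymptotic. For a fixed order we also give a concrete violation: at $\Delta=100$ and $\delta=e^{-10}$, with cutoff at least $12$, a claimed $\eps=3$ is in fact larger than $8$.
\end{abstract}

\section{Introduction}

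In differentially private set union (DPSU), each user holds at most $\Delta$ items from an unbounded universe, and we wish to publish as much of the union as privacy permits. The problem underlies private vocabulary discovery and $n$-gram extraction~\cite{gopi,kim}. The Policy Gaussian algorithm of Gopi et al.~\cite{gopi} visits the users in a random order. Each user adds a vector of $\ell_2$-norm at most $1$ to a histogram, without raising any item above a cutoff $\Gamma$. The algorithm then adds Gaussian noise of scale $\sigma$ and releases the items above a threshold $\rho$. The most natural update policy, \emph{$\ell_1$-descent}, adds as much total weight as these constraints allow. It is the empirically stronger of the two descent policies proposed for Gaussian noise, and it was claimed to have sensitivity $1$.

Kulkarni's \textsc{Algorithmist} study~\cite[Appendices A and B]{kulkarni} refuted that claim. It gives an ordered list of eight users on which the sensitivity is about $1.032$, and it locates the error in the proof. The study also reports an implementation failing an empirical audit. It names recalibration to the true sensitivity as a possible repair and leaves the analysis open.

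A counterexample of this kind does not say how much the algorithm leaks. The excess could be a few percent on every input. It could also be an artifact of one unlucky order, or be invisible after thresholding. In any of these cases one could keep using the algorithm with a small change of parameters. We determine the leakage and rule out all three possibilities.

\subsection{Our Results}

We use two models. In the \emph{fixed-order} model, privacy must hold for every order of the users. This is the guarantee that the analysis in~\cite{gopi} aims for. In the \emph{secret-order} model, the order is uniformly random and never revealed, which can only improve privacy. In both models the observer sees only the released set. The \emph{standard calibration} is the choice of $\sigma,\rho,\Gamma$ that would give a target guarantee $(\eps_0,\delta_0)$ if the sensitivity were $1$. Section~\ref{sec:prelim} has the definitions.

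\paragraph{Sensitivity.} We first determine the sensitivity up to a constant factor.

\begin{theorem}[Sensitivity]\label{thm:sens}
For all $\Gamma\ge1$ and all $\Delta$ above an absolute constant, the $\ell_2$-sensitivity $S$ of the $\ell_1$-descent histogram satisfies
\[
\tfrac16\min\{\sqrt\Delta,\ \sqrt\Gamma\,\Delta^{1/4}\}\ \le\ S\ \le\ \min\{\sqrt\Delta,\ \sqrt\Gamma\,\Delta^{1/4}\}.
\]
\end{theorem}

\paragraph{Fixed order.} This sensitivity is visible in the released set, and recalibration is expensive.

\begin{theorem}[Fixed order]\label{thm:fixed}
Consider Policy Gaussian with $\ell_1$-descent in the fixed-order model.
\begin{enumerate}[label=(\alph*),nosep]
\item Under the standard calibration for a fixed target $(\eps_0,\delta_0)$, the least $\eps$ for which it is $(\eps,\delta_0)$-DP is $\Theta(\sqrt{\Delta\log\Delta})$ as $\Delta\to\infty$.
\item Let $\Delta$ exceed an absolute constant, and let $\sigma>0$ and $1\le\rho\le\Gamma$ be arbitrary. If the algorithm is $(1,0.01)$-DP, then $\rho>\sqrt\Delta/2$.
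\end{enumerate}
\end{theorem}

For comparison, the standard threshold for a fixed target is $\Theta(\sqrt{\log\Delta})$.

\paragraph{Secret order.} Our main result is that hiding the order does not change the exponent. It applies to a whole class of policies. A water-filling policy raises all of a user's items by a common amount, stopping each at the cutoff. We call it \emph{$\beta$-recycling} if it reuses at least a $\beta$ fraction of the budget that an equal split would leave unspent (Definition~\ref{def:recycle}). The $\ell_1$-descent policy has $\beta=1$.

\begin{theorem}[Secret order]\label{thm:secret}
For all $\beta\in(0,1]$ and $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $\Delta$. Let $\cM$ be Policy Gaussian in the secret-order model, with any $\beta$-recycling policy and any parameters
\[
1\le\rho\le\Gamma\le\Delta^{c},\qquad \Delta^{-c}\le\sigma\le\Delta^{c}.
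\]
There are neighboring databases $D,D'$ with at most $\Delta^{1+\eta}$ users, and a set $E$ of outputs, such that
\[
\Pr[\cM(D)\in E]\le\exp(-\Delta^{1/2-\eta}),\qquad \Pr[\cM(D')\in E]\ge1-\Delta^{-c}.
\]
\end{theorem}

Together with the upper bound in Theorem~\ref{thm:fixed}(a), this gives the true exponent.

\begin{corollary}\label{cor:secret}
Under the standard calibration for a fixed target $(\eps_0,\delta_0)$, the least $\eps$ for which Policy Gaussian with $\ell_1$-descent is $(\eps,\delta_0)$-DP in the secret-order model is $\Delta^{1/2\pm o(1)}$.
\end{corollary}

Theorem~\ref{thm:secret} also rules out damping as a repair. The policy that splits its budget equally and reuses nothing has sensitivity at most $1$. Reusing one percent of the savings already gives privacy loss at least $\Delta^{1/2-o(1)}$, even if the noise, threshold and cutoff are enlarged by factors $\Delta^{o(1)}$.

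\subsection{Technical Overview}

One user adds total weight up to $\sqrt\Delta$, spread thinly over $\Delta$ items. If those items are almost full, later users save budget on them and spend it elsewhere. In a fixed order we arrange for these later users, called \emph{relays}, to move a constant fraction of the weight onto a few targets. This proves the lower bounds in Theorems~\ref{thm:sens} and~\ref{thm:fixed}.

In a random order, a relay usually arrives before many of its items are almost full, and those items absorb the savings. We therefore give the relays a large common set of items, the \emph{tank}, which collects a constant share of what each relay saves. Reading the tank through the noise gives privacy loss about $\Delta^{1/3}$.

To go further, the tank must pass its contents on while other users are still to come. We give it more relays than it needs to fill up. All relays that arrive after it is full have a large surplus, whether or not the extra user is present. The extra user's trace is a small surplus at the one relay that fills the tank. The observer does not know which relay this is, and a large surplus that arrives late can resemble a small one that arrives early. We attach two smaller copies of the whole construction to every relay, so that one responds to any surplus and the other only to a large one. Comparing their readings isolates the relay that filled the tank.

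A construction on $m$ items contains about $m^{1/4}$ independent tanks, each read by constructions on about $\sqrt m$ items. The exponent of the privacy loss therefore improves from $a$ to $1/4+a/2$, and this iteration converges to $1/2$.

\section{Preliminaries}\label{sec:prelim}

Write $z_+=\max\{z,0\}$, and let $\Phi$ be the standard normal distribution function. Every user holds a nonempty set of at most $\Delta$ items; this bound is called $\Delta_0$ in~\cite{gopi,kulkarni}. Two databases are \emph{neighbors} if one is the other with one user inserted.

\begin{definition}[Differential privacy~\cite{dwork}]
A mechanism $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in E]\le e^\eps\Pr[\cM(D')\in E]+\delta$ for all ordered pairs of neighbors $D,D'$ and all sets $E$ of outputs.
\end{definition}

\paragraph{Policy Gaussian~\cite{gopi}.}
The parameters are $\sigma>0$ and $1\le\rho\le\Gamma$. The histogram $H$ starts at zero. When a user with set $W$ arrives, the \emph{gap} of $u\in W$ is $G_u=\Gamma-H[u]$. The policy maps the gap vector $G$ to an increment $v$ with $0\le v\le G$ and $\norm v_2\le1$, which is added to $H$. At the end, each item $u$ held by some user is released if $H[u]+Z_u>\rho$, where the $Z_u\sim\mathcal N(0,\sigma^2)$ are independent.

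In the fixed-order model a database is a list. The \emph{sensitivity} is the supremum of $\norm{H-H'}_2$ over neighboring lists. In the secret-order model, users arrive at independent uniform times in $[0,1]$, which are not revealed. Giving the common users the same times in both databases shows that a fixed-order privacy guarantee implies the same guarantee in the secret-order model.

\paragraph{Standard calibration.}
Fix $\eps_0>0$, $\delta_0\in(0,1)$ and a constant $\alpha\ge0$. Let $\sigma$ be the least noise scale that makes a query of sensitivity $1$ satisfy $(\eps_0,\delta_0/2)$-DP~\cite{balle}, and put
\begin{equation}\label{eq:calib}
\rho=\max_{1\le i\le\Delta}\Bigl(i^{-1/2}+\sigma\,\Phi^{-1}\bigl((1-\delta_0/2)^{1/i}\bigr)\Bigr),\qquad\Gamma=\rho+\alpha\sigma .
\end{equation}
As $\Delta\to\infty$, the scale $\sigma$ is constant and $\rho,\Gamma=\Theta(\sqrt{\log\Delta})$.

\paragraph{Policies.}
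A user \emph{pours at level $\lambda$} if $v_u=\min\{G_u,\lambda\}$ for all $u\in W$. The squared norm of this increment is
\[
Q(\lambda)=\sum_{u\in W}\min\{G_u,\lambda\}^2 .
\]
The \emph{$\ell_1$-descent} policy maximizes $\sum_u v_u$ over all admissible increments. Equivalently, it pours at level $\sup\{\lambda:Q(\lambda)\le1\}$, which is infinite when $\norm G_2\le1$. The \emph{$\ell_2$-descent} policy takes $v=G/\max\{1,\norm G_2\}$.

\begin{definition}[Recycling]\label{def:recycle}
A policy is \emph{$\beta$-recycling} if, whenever $\norm G_2>1$, it pours at a level $\lambda\ge\lambda_0:=|W|^{-1/2}$ with
\[
Q(\lambda_0)+\beta\bigl(1-Q(\lambda_0)\bigr)\le Q(\lambda)\le1 .
\]
\end{definition}

\paragraph{Fillers and loaders.}
A \emph{filler} is an item held by only one user. A \emph{loader of size $q\ge4$} for an item $u$ is a user who holds $u$ and $q-1$ fillers. Under any recycling policy it adds exactly $\min\{G_u,q^{-1/2}\}$ to $u$. To approximate a given increment $r\in(0,1]$ we use
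\begin{equation}\label{eq:round}
r-r^3/2\ \le\ r(1+r^2)^{-1/2}\ \le\ \lceil r^{-2}\rceil^{-1/2}\ \le\ r .
\end{equation}

We also use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{massart}: the empirical distribution function of $n$ i.i.d.\ real random variables is uniformly within $\tau$ of the true one, except with probability at most $2e^{-2n\tau^2}$.

\section{The Sensitivity of \texorpdfstring{$\ell_1$}{l1}-Descent}

The total weight that one user adds is never amplified.

\begin{lemma}[Conservation]\label{lem:mass}
Let $D'$ be the list $D$ with one user inserted, and let $H',H$ be their $\ell_1$-descent histograms. Then $H'\ge H$ and $\norm{H'-H}_1\le\sqrt\Delta$.
\end{lemma}

\begin{proof}
Both statements hold just after the inserted user, by Cauchy--Schwarz. Suppose they hold when a later user arrives. That user's gaps satisfy $G'\le G$, so its levels satisfy $\lambda'\ge\lambda$. The new weight of each of its items is $\min\{\Gamma,H[u]+\lambda\}$, so $H'\ge H$ is preserved. Every increment admissible for $G'$ is admissible for $G$. Hence the user adds no more total weight to $H'$ than to $H$, and $\sum_u(H'[u]-H[u])$ does not increase.
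\end{proof}

However, a constant fraction of this weight can be concentrated on a few items.

\begin{lemma}[Concentration]\label{lem:funnel}
Let $\Delta$ exceed an absolute constant and let $1\le h\le\Gamma$. There are neighboring lists $D,D'$ and $M=\lfloor\sqrt\Delta/(2h)\rfloor$ items whose $\ell_1$-descent weights are at most $h/2$ under $D$ and at least $h$ under $D'$.
\end{lemma}

\begin{proof}
Put $b=\Delta^{-1/2}$, $g=\lfloor2\Delta^{1/3}\rfloor$, $w=g^{-1/2}$ and $n=\lfloor h/(2w)\rfloor$. We use $\Delta$ \emph{inputs} and $M$ \emph{targets}. The users arrive in three stages.
\begin{enumerate}[nosep]
\item Each input receives loaders of size $\Delta$ until its weight is $\Gamma-w-r$ with $r\in[b,2b)$. It then receives one loader of size $\lceil r^{-2}\rceil\le\Delta$. By~\eqref{eq:round}, its gap now lies in $[w,w+4b^3]$.
\item In $D'$ only, one user holds all the inputs. Since $w>b$, it adds $b$ to each.
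\item Each target has $n$ \emph{relays}. A relay holds its target and $g-1$ inputs, and no input belongs to two relays. There are enough inputs, because $Mng\le\sqrt\Delta\,g^{3/2}/4\le\Delta$.
\end{enumerate}
Under $D$, all gaps seen by a relay are at least $w$, so it adds $w$ to each of its items. Every target ends at $nw\le h/2$.

Under $D'$, a relay finds each of its inputs with gap at most $w-b_1$, where $b_1=b-4b^3$. It either fills its target or spends its whole budget. In the second case the target receives at least $w_1=\sqrt{1-(g-1)(w-b_1)^2}$, and
\[
w_1^2/w^2=1+(g-1)\bigl(2b_1\sqrt g-b_1^2g\bigr)=1+2^{5/2}-o(1)\ge6.25 .
\]
For large $\Delta$ we have $nw\ge h/2-w\ge0.4h$. So every target ends at weight at least $\min\{\Gamma,\,2.5\,nw\}\ge h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
The difference $z=H'-H$ satisfies $\norm z_2^2\le\norm z_1\norm z_\infty\le\sqrt\Delta\min\{\sqrt\Delta,\Gamma\}$ by Lemma~\ref{lem:mass}. For the lower bound, apply Lemma~\ref{lem:funnel} with $h=\min\{\Gamma,\sqrt\Delta/2\}$. Then $M\ge\sqrt\Delta/(4h)$, so
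\[
S^2\ge Mh^2/4\ge h\sqrt\Delta/16\ge\min\{\Delta,\Gamma\sqrt\Delta\}/32.\qedhere
\]
\end{proof}

\section{Privacy in a Fixed Order}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Part (a), upper bound.} We use the conditioning argument of~\cite{gopi} with the correct sensitivity. Suppose the user inserted in $D'$ has $i$ items that nobody else holds. They receive equal weights, each at most $i^{-1/2}$. By~\eqref{eq:calib}, the probability that any of them is released is at most $\delta_0/2$.

Let $\cM'$ be the output on $D'$ with those items deleted. Then $\cM(D)$ and $\cM'$ are the same function of two Gaussian vectors whose means are at distance at most $S$. Put $\nu=S/\sigma$ and $\eps_1=\nu^2/2+\nu\sqrt{2\ln(2/\delta_0)}$. In either direction, the log-likelihood ratio of the Gaussians exceeds $\eps_1$ with probability at most $\delta_0/2$. So $\cM(D)$ and $\cM'$ satisfy the $(\eps_1,\delta_0/2)$ inequalities in both directions. By independence of the noise,
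\[
(1-\delta_0/2)\Pr[\cM'\in E]\le\Pr[\cM(D')\in E]\le\Pr[\cM'\in E]+\delta_0/2 .
\]
Hence $\cM$ is $(\eps_1+1,\delta_0)$-DP. Since $S^2\le\Gamma\sqrt\Delta$, we have $\eps_1=O(\sqrt{\Delta\log\Delta})$.

\emph{Part (a), lower bound.} Apply Lemma~\ref{lem:funnel} with $h=\rho$. The targets are released independently. Each is released with probability at least $1/2$ under $D'$ and at most $\exp(-\rho^2/(8\sigma^2))$ under $D$. The event that at least $M/4$ are released has probability $1-o(1)$ under $D'$. Under $D$ its probability is at most
\[
2^M\exp\bigl(-M\rho^2/(32\sigma^2)\bigr)=\exp\bigl(-\Omega(\sqrt{\Delta\log\Delta})\bigr).
\]

\emph{Part (b).} A user who holds a single filler gives it weight $1$. Privacy forces $\Phi((1-\rho)/\sigma)\le0.01$, so $\rho/\sigma\ge2.32$. Suppose $\rho\le\sqrt\Delta/2$. Then Lemma~\ref{lem:funnel} with $h=\rho$ gives at least one target. It is released with probability at least $1/2$ under $D'$ and at most $\Phi(-1.16)<0.13$ under $D$. This contradicts privacy, because $0.13e+0.01<1/2$.
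\end{proof}

\paragraph{Numerical illustration.}
Take $\Delta=100$, $\eps_0=3$ and $\delta_0=e^{-10}$, one of the settings tabulated in~\cite{kulkarni}. Then $\sigma\approx1.333$ and $\rho\approx6.82$. Let $\Gamma\ge12$; for example, $\rho+5\sigma\approx13.5$. Use the construction of Lemma~\ref{lem:funnel} with one target and $16$ relays of size $g=7$.

Under $D$ the target has weight $16/\sqrt7<6.05$. Under $D'$ each input has gap at most $7^{-1/2}+0.004-0.1<0.282$ when its relay arrives. The target therefore has weight at least $16\sqrt{1-6\cdot0.282^2}>11.56$, and the sensitivity exceeds $5.5$. The target is withheld with probability above $0.71$ under $D$ and below $2.1\cdot10^{-4}$ under $D'$. So the algorithm is not even $(8,e^{-10})$-DP in the fixed-order model.

\section{Privacy in a Secret Random Order}

We now prove Theorem~\ref{thm:secret}. Fix $\beta$, $\eta$, and an integer $d^*$ with $2^{-d^*}<\eta$. The construction is recursive, with depth $d^*$.

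\paragraph{Conventions.}
Let $\Lambda=\lceil\Delta^c\rceil$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $\beta$ and $d^*$. The symbols $\tO,\tOm,\tTh$ also hide factors $\Lambda^{\pm O(1)}$, whose exponents do not depend on $c$. Every size parameter $m$ below is at least $\Delta^{\Omega(1)}$. We choose $c$ small enough for the finitely many inequalities of the form $\Lambda^{O(1)}\le m^{\Omega(1)}$ that we use, and then take $\Delta$ large.

For $X,Y\ge0$, write $X\asymp_\gamma Y$ if
\[
X\le C(Y+\gamma)\quad\text{and}\quad Y\le C(X+\gamma)
\]
for a constant $C=O(1)$. This relation is transitive, with a change of constant.

\subsection{Levels and loads}

Every user in this section holds at least four items, at least half of which are fillers. In particular, $\norm G_2>1$ always holds. The next lemma contains everything we need to know about the level.

\begin{lemma}[Level]\label{lem:level}
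Suppose such a user has $g$ items and pours at level $\lambda$. Put $\lambda_0=g^{-1/2}$, and define its \emph{deficit} $y$ and its \emph{surplus} $x$ by
\[
y=\frac1g\sum_{u\in W}\Bigl(1-\frac{G_u}{\lambda_0}\Bigr)_+,\qquad x=\frac\lambda{\lambda_0}-1 .
\]
Then $\lambda\le\sqrt2\,\lambda_0$ and $\beta y/3\le x\le2y$.
\end{lemma}

\begin{proof}
The fillers have gap $\Gamma\ge1$, so $1\ge Q(\lambda)\ge(g/2)\min\{1,\lambda\}^2$. This gives $\lambda\le\sqrt2\,\lambda_0<1$. Each item contributes between $0$ and $\lambda^2-\lambda_0^2$ to $Q(\lambda)-Q(\lambda_0)$, and each filler contributes the full amount. Since $g(\lambda^2-\lambda_0^2)=x(2+x)$ and $x<1$,
\[
x\le Q(\lambda)-Q(\lambda_0)\le3x .
\]
Also $1-Q(\lambda_0)=\frac1g\sum_u(1-G_u^2/\lambda_0^2)_+$ lies in $[y,2y]$. Definition~\ref{def:recycle} now gives both bounds on $x$.
\end{proof}

The number of loaders of an item controls when it becomes almost full. We therefore need to prescribe that number exactly.

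\begin{lemma}[Load]\label{lem:load}
Let $V\in[1/2,\Gamma]$. Suppose $w>0$ and the integer $K$ satisfy $K\ge2\Gamma+\log_2(1/w)+1$ and $w\le1/(16K)$. There are integers $q_1,\dots,q_K\in[4,w^{-2}]$ with $V-32w^3\le\sum_iq_i^{-1/2}\le V$.
\end{lemma}

\begin{proof}
Let $z$ be the power of two in $[w,2w)$. Let $V'$ be the largest multiple of $z$ that is at most $V-2w$. Then $r=V-V'\in[2w,4w)$ and $V'\ge1/4$. Write $V'$ as a sum of at most $2\Gamma+\log_2(1/w)$ powers of two in $[z,1/2]$. Split a largest term into two halves until there are $K-1$ terms. Each term that is split is at least $1/(4K)$, so all terms remain at least $w$. Represent a term $2^{-j}$ by $q_i=4^j$. Finally take $q_K=\lceil r^{-2}\rceil$ and apply~\eqref{eq:round}.
\end{proof}

\subsection{Meters}

A \emph{meter} is a collection of users and items, with $m$ of the items designated as \emph{inputs}. Its users hold only its own items. One outside user, the \emph{trigger}, holds all the inputs and no other item of the meter. No other outside user holds any of its items.

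The trigger affects the meter only through its arrival time $t$ and its level $\lambda$. An absent trigger corresponds to $\lambda=0$. The \emph{seed} of the meter consists of the arrival times of its users and the noise on its items. The seed and the pair $(t,\lambda)$ determine which of its items are released; in case of a tie in time, the trigger goes last. A \emph{reading} is a nonnegative function of this released set.

\begin{proposition}[Meters]\label{prop:meter}
Let $0\le d\le d^*$ and $a_d=\frac12-\frac16 2^{-d}$. Let $m,K$ be integers and $\gamma$ a real number with
\[
\Delta^{\Omega(1)}\le m\le\Delta/8,\qquad\Lambda^2\le K\le\Lambda^{O(1)},\qquad\Lambda^{-O(1)}\le\gamma\le1/\Lambda,
\]
and put $b=(8m)^{-1/2}$. There is a function $f:[0,1]\to[0,1]$, depending only on $d$ and $K$, with $f(t)\ge1-2t^K$ and the following property. For every \emph{offset} $\theta\in[0,2b]$ there is a meter with $m$ inputs, $\tO(m)$ users and a reading $R$ such that:
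\begin{enumerate}[label=\textup{(M\arabic*)},leftmargin=*]
\item Each input has $K$ loaders of its own, and is called \emph{ready} once all of them have arrived. An input that is not ready when the trigger arrives has gap at least $\theta$ at that moment.
\item With probability at least $1-\exp(-\tOm(m^{a_d}))$ over the seed,
\[
R\ \asymp_\gamma\ s:=f(t)\,\frac{(\lambda-\theta)_+}{b}\qquad\text{simultaneously for all }t\in[0,1]\text{ and }\lambda\in[0,2b].
\]
The constant $C_d$ in this relation depends only on $d$ and $\beta$.
\end{enumerate}
\end{proposition}

The simultaneous guarantee matters because the trigger's actual level may depend on the seed, through the gaps of the inputs. We prove the proposition by induction on $d$, starting with the part common to all depths.

\subsection{Groups of relays}

Let $p,n$ be integers chosen below, with $\Omega(\sqrt m)\le p\le m^{2/3}$ and $np\le m$. Put $w=(8p)^{-1/2}$, so that $2b<w$ and $w^3/b\le\gamma$. A \emph{group} consists of $n$ users called \emph{relays}. Each relay holds $8p$ items:
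\begin{itemize}[nosep]
\item $p$ inputs of the meter, which no other relay holds;
\item the $p$ items of the group's \emph{tank}, held by exactly the $n$ relays of the group;
\item $2p$ \emph{outputs} of its own;
\item $4p$ fillers.
\end{itemize}
The items of a tank always have a common weight. Using Lemma~\ref{lem:load}, give every input $K$ loaders whose nominal increments $q_i^{-1/2}$ are at least $w$ and sum to
\[
\Gamma-w-\theta',\qquad\text{where }\theta\le\theta'\le\theta+32w^3 .
\]
We do this also for inputs that belong to no relay.

\paragraph{Proof of (M1).}
Suppose that neither the trigger nor one of the input's loaders has arrived. The loaders have added at most $\Gamma-2w-\theta'$. The relay has added at most $\sqrt2\,w$, by Lemma~\ref{lem:level}. So the gap is at least $\theta$.

\paragraph{The deficit caused by an input.}
Before its relay arrives, an input is offered at most $\Gamma-w+2b<\Gamma$ in total. So the loaders and the trigger that precede the relay add their full increments. When the relay arrives there are three cases.
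\begin{itemize}[nosep]
\item The trigger has not arrived. The gap is at least $w$.
\item The trigger has arrived and the input is not ready. The gap is at least $2w-\lambda\ge w$.
\item The trigger has arrived and the input is ready. The gap is exactly $w+\theta'-\lambda$.
\end{itemize}
Thus the input contributes $(\lambda-\theta')_+/(8pw)$ to the relay's deficit in the third case, and nothing otherwise. In particular,
\begin{equation}\label{eq:single}
\text{the inputs of one relay contribute at most }b/(4w)\text{ to its deficit.}
\end{equation}

Let $N(u)$ count the group's inputs whose relay arrives by time $u$ and finds them ready. Let $Y(u)$ be the total deficit that inputs contribute to the group's relays arriving by time $u$. Then
\begin{equation}\label{eq:Y}
Y(u)=\frac{(\lambda-\theta')_+}{8pw}\,\bigl(N(u)-N(t)\bigr)_+ .
\end{equation}

Put $\tau=\gamma/K$. Call the group \emph{regular} if, for all $u\in[0,1]$, the fraction of its relays that arrive by time $u$ is within $\tau$ of $u$, and
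\[
\Bigl|\frac{N(u)}{np}-\frac{u^{K+1}}{K+1}\Bigr|\le\tau .
\]
Regularity depends only on the seed. Set $T=1$ if $d=0$, and $T=2^{-1/(K+1)}$ if $d\ge1$. Define
\[
f(t)=\bigl(1-(t/T)^{K+1}\bigr)_+,\qquad\mu=\frac{b\,n\,T^{K+1}}{8w(K+1)} .
\]
Since $T^{K+1}\ge1/2$, we have $f(t)\ge1-2t^K$.

\begin{lemma}[Total deficit]\label{lem:regular}
A group is regular except with probability at most $2(p+1)e^{-2n\tau^2}$. In a regular group, $|Y(u)/\mu-s|=O(\gamma)$ for all $(t,\lambda)$ and all $u\in[0,1]$ with $|u-T|\le2\tau$.
\end{lemma}

\begin{proof}
Fix $i\le p$. For each relay, record its arrival time if its $i$th input is ready at that time, and record $2$ otherwise. These $n$ values are i.i.d. On $[0,1]$ their distribution function is $\int_0^uz^K\,dz=u^{K+1}/(K+1)$. Apply DKW for each $i$, and once more to the arrival times of the relays. A union bound and averaging over $i$ give the first claim.

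The function $u^{K+1}/(K+1)$ is $1$-Lipschitz on $[0,1]$. In a regular group, therefore,
\[
\Bigl|\frac{(N(u)-N(t))_+}{np}-\frac{T^{K+1}f(t)}{K+1}\Bigr|\le4\tau .
\]
Substitute this into~\eqref{eq:Y} and use $(\lambda-\theta')_+\le2b$. We find that $Y(u)/\mu$ is within $16(K+1)\tau=O(\gamma)$ of $f(t)(\lambda-\theta')_+/b$. Replacing $\theta'$ by $\theta$ changes this value by at most $32w^3/b=O(\gamma)$.
\end{proof}

\subsection{Depth zero: reading a tank through the noise}

For $d=0$ we use one group, whose outputs are fillers. Take
\[
p=\bigl\lfloor m^{2/3}/(4\Lambda)\bigr\rfloor,\qquad n=\bigl\lfloor(\rho-m^{-1/7})/w\bigr\rfloor=\tTh(m^{1/3}).
\]
Then $np\le\sqrt8\,\Lambda p^{3/2}\le m$, and the meter has $Km+n=\tO(m)$ users.

While the tank's gap is at least $2w$, only inputs contribute to the deficits. By~\eqref{eq:single} and Lemma~\ref{lem:level}, each relay then pours at a level at most $w+b/2$. We have
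\[
n(w+b/2)\le\rho-m^{-1/7}+\tO(m^{-1/6})\le\rho-2w\le\Gamma-2w ,
\]
so the tank's gap stays at least $2w$ throughout. Its final weight is $h=nw+wX$, where $X$ is the sum of the surpluses of the relays. Also $|h-\rho|\le m^{-1/7}+w\le\sigma$. Lemma~\ref{lem:level} gives $\beta Y(1)/3\le X\le2Y(1)$. In a regular group, Lemma~\ref{lem:regular} then gives $X/\mu\asymp_\gamma s$.

It remains to estimate $h$ from the released set. Let $F$ be the fraction of tank items that are released, and put $\tau_1=\gamma\mu w/\sigma=\tTh(m^{-1/6})$. Apply DKW to the noise on the tank. Except with probability $2e^{-2p\tau_1^2}$, we have $|F-\Phi((h-\rho)/\sigma)|\le\tau_1$ whatever the value of $h$. Clip $F$ to $[0.1,0.9]$, and define
\[
\widehat h=\rho+\sigma\,\Phi^{-1}(F),\qquad R=\frac{(\widehat h-nw)_+}{\mu w}.
\]
The interval $[0.1,0.9]$ contains $\Phi([-1,1])$, and $\Phi^{-1}$ is Lipschitz on it. So $|\widehat h-h|=O(\sigma\tau_1)$, which means $|R-X/\mu|=O(\gamma)$. Hence $R\asymp_\gamma s$. Both $n\tau^2$ and $p\tau_1^2$ are $\tOm(m^{1/3})$. This proves (M2) with $a_0=1/3$.

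\subsection{The inductive step: finding the relay that fills the tank}

Let $d\ge1$. We choose $w$ so that $k$ pours at level $w$ almost exactly fill a tank. Put
\[
k=\Bigl\lceil\Gamma\sqrt{8\sqrt m}\,\Bigr\rceil,\qquad p=\Bigl\lceil\frac{k^2}{8\Gamma^2}\Bigr\rceil,\qquad n=\lceil k/T\rceil,\qquad\zeta=\frac\Gamma w-k .
\]
Since $k^2\le(\Gamma/w)^2\le k^2+8\Gamma^2$, we have $0\le\zeta\le4\Gamma^2/k$. Therefore
\[
p=\Theta(\sqrt m),\qquad n=\Theta(\Gamma m^{1/4}),\qquad\zeta=\tO(m^{-1/4}),\qquad\mu=\Theta(\Gamma/K)=O(1/\Lambda).
\]
Put $\gamma'=\gamma\mu$, $K'=\Lambda K$ and $\xi=\beta/96$. Then $\gamma'\ge\Lambda^{-O(1)}$, so both $\zeta$ and $b/(4w)=O(m^{-1/4})$ are at most $\gamma'$.

\paragraph{Construction.}
We use $J=\lfloor m/(np)\rfloor=\tTh(m^{1/4})$ groups on disjoint inputs. Split the outputs of each relay into two sets of size $p$. Make these the inputs of two \emph{child meters} of depth $d-1$, with parameters $K'$ and $\gamma'$ and with the relay as their trigger. The children have unit $(8p)^{-1/2}=w$ in place of $b$, and the relay's level is at most $2w$, as required. Give the first child offset $w$ and the second offset $(1+\xi)w$. The total number of users is $Km+Jn\cdot\tO(p)=\tO(m)$.

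All children have the same function $f$, which we call $f_{\rm c}$. Suppose relay $j$ arrives at time $t_j$ and has surplus $x_j$. When (M2) holds for its children, their readings $A_j$ and $B_j$ satisfy
\begin{equation}\label{eq:children}
A_j\asymp_{\gamma'}f_{\rm c}(t_j)\,x_j,\qquad B_j\asymp_{\gamma'}f_{\rm c}(t_j)\,(x_j-\xi)_+ ,
\end{equation}
with constant $C=C_{d-1}$. The reading of a group is
\[
R_{\rm grp}=\frac1\mu\max_j\,\bigl(A_j-2C^2B_j\bigr)_+ .
\]
Computing it requires no knowledge of the order. The reading $R$ of the meter is a median of the $J$ group readings.

\paragraph{Good groups.}
Let $T^*=1-1/(4K)$. Call a group \emph{good} if
\begin{enumerate}[label=(\roman*),nosep]
\item it is regular;
\item at most $8p\gamma'$ of its $2pn$ outputs are ready, as inputs of the children, by time $T^*$;
\item the seeds of all its $2n$ children satisfy (M2).
\end{enumerate}
Goodness depends only on the seed. Different groups involve disjoint parts of the seed, so they are good independently.

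Each output is ready by time $T^*$ with probability $(T^*)^{K'}\le e^{-\Lambda/4}\le\Delta^{-2}$, independently of the others. As $2pn\le\Delta$, the probability that at least $i$ are ready is at most $\Delta^{-i}$. So (ii) fails with probability at most $e^{-8p\gamma'}$. By Lemma~\ref{lem:regular} and induction, a group is bad with probability at most
\[
\pi:=2(p+1)e^{-2n\tau^2}+e^{-8p\gamma'}+2n\exp\bigl(-\tOm(p^{a_{d-1}})\bigr)\le\exp\bigl(-\tOm(m^{a_{d-1}/2})\bigr).
\]
Here we used $a_{d-1}/2<1/4$. The probability that at least half the groups are bad is at most
\[
2^J\pi^{J/2}\le\exp\bigl(-\tOm(m^{1/4+a_{d-1}/2})\bigr)=\exp\bigl(-\tOm(m^{a_d})\bigr).
\]
Otherwise the median lies between the readings of two good groups. The next lemma therefore completes the proof of Proposition~\ref{prop:meter}.

\begin{lemma}[Reading a group]
In a good group, $R_{\rm grp}\asymp_\gamma s$ for all $t\in[0,1]$ and $\lambda\in[0,2b]$.
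\end{lemma}

\begin{proof}
Number the relays in order of arrival. Regularity gives $|t_j-j/n|\le\tau$. Since $|k/n-T|\le1/n$ and $2/n\le\tau$, both $t_{k-1}$ and $t_k$ are within $2\tau$ of $T$. Also $T\le1-1/(2K+2)$ and $\tau\le1/(\Lambda K)$, so $t_k\le T^*$.

By (M1) for the children, an output that is not ready has gap at least $w$ and contributes no deficit. A ready output contributes at most $1/(8p)$. By (ii), the outputs contribute at most $\gamma'$ in total to the deficits of the first $k$ relays.

\emph{Step 1: relays $j<k$.} We claim that each of them finds the tank with gap at least $\sqrt2\,w$. Suppose this holds for all relays before relay $j$, where $j\le k$. Then the tank contributed nothing to their deficits and received their full levels. By Lemmas~\ref{lem:level} and~\ref{lem:regular} and the bound $s\le2$,
\begin{equation}\label{eq:sum}
\sum_{i<j}x_i\le2\bigl(Y(t_k)+\gamma'\bigr)=O(\mu).
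\end{equation}
Relay $j$ finds the tank with gap
\begin{equation}\label{eq:gap}
w\Bigl(k-j+1+\zeta-\sum_{i<j}x_i\Bigr).
\end{equation}
For $j<k$ this is at least $w(2-O(\mu))\ge\sqrt2\,w$, which proves the claim by induction.

By~\eqref{eq:single}, each relay $j<k$ now has deficit at most $2\gamma'$. Thus $x_j=O(\gamma')$, and $A_j=O(\gamma')$ by~\eqref{eq:children}. The sum $X=\sum_{j<k}x_j$ satisfies
\[
\beta\,Y(t_{k-1})/3\le X\le2\bigl(Y(t_{k-1})+\gamma'\bigr).
\]
Lemma~\ref{lem:regular} gives $X\asymp_{\gamma'}\mu s$.

\emph{Step 2: relay $k$.} By~\eqref{eq:gap}, it finds the tank with gap $w(1+\zeta-X)$. The tank therefore contributes $(X-\zeta)_+/8$ to its deficit. Its other items contribute at most $2\gamma'$. Since $\zeta\le\gamma'$, Lemma~\ref{lem:level} gives $x_k\asymp_{\gamma'}X$. By~\eqref{eq:sum} we also have $x_k=O(\mu)\le\xi$.

Hence $B_k=O(\gamma')$ by~\eqref{eq:children}. Moreover $f_{\rm c}(t_k)\ge1-2(T^*)^{K'}\ge1/2$, so $A_k\asymp_{\gamma'}x_k$. Combining these relations,
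\[
(A_k-2C^2B_k)_+\asymp_{\gamma'}\mu s .
\]

\emph{Step 3: relays $j>k$.} Relay $k$ pours at a level at least $w$, so afterwards the tank has gap at most $\zeta w$. Every later relay has deficit at least $(1-\zeta)/8\ge1/16$. Its surplus satisfies $x_j\ge\beta/48=2\xi$, and hence $x_j\le2(x_j-\xi)$. Whatever its arrival time,~\eqref{eq:children} gives
\[
A_j\le C\bigl(2f_{\rm c}(t_j)(x_j-\xi)+\gamma'\bigr)\le2C^2B_j+O(\gamma').
\]

Thus every $j\ne k$ contributes $O(\gamma')$ to the maximum that defines $R_{\rm grp}$. By Step~2, $\mu R_{\rm grp}\asymp_{\gamma'}\mu s$. Dividing by $\mu$ proves the lemma, with a constant that depends only on $C$ and $\beta$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:secret}]
Let $D$ consist of the users of a meter of depth $d^*$ with
\[
m=\lfloor\Delta/8\rfloor,\qquad K=\Lambda^2,\qquad\gamma=1/\Lambda,\qquad\theta=0 .
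\]
Let $D'$ add a trigger who holds the $m$ inputs and $7m$ fillers. Put $C=C_{d^*}$, and let $E$ be the set of outputs with $R>1/(4C)$.

We have $a_{d^*}>1/2-\eta/6$. For small $c$, therefore, (M2) fails with probability at most $\exp(-\Delta^{1/2-\eta})$, and the databases have at most $\Delta^{1+\eta}$ users. Suppose (M2) holds.

Under $D$ we have $s=0$, so $R\le C/\Lambda$ and the output is not in $E$. Under $D'$ the trigger pours at a level in $[b,\sqrt2\,b]$. Except with probability $2/K$, it arrives at a time $t\le1-2/K$. Then $s\ge f(t)\ge1-2e^{-2}>1/2$, so $R\ge1/(2C)-1/\Lambda$ and the output is in $E$. Finally, $2/\Lambda^2+\exp(-\Delta^{1/2-\eta})\le\Delta^{-c}$ for large $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:secret}]
For every fixed $\eta$, the standard calibration satisfies the hypotheses of Theorem~\ref{thm:secret} once $\Delta$ is large. So $(\eps,\delta_0)$-DP requires $\eps\ge\Delta^{1/2-\eta}+\ln(1-\Delta^{-c}-\delta_0)$. The upper bound of Theorem~\ref{thm:fixed}(a) carries over to the secret-order model.
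\end{proof}

\section{Discussion: Which Policy to Use}

\paragraph{Why $\ell_2$-descent is special.}
Gopi et al.~\cite{gopi} prove that $\ell_2$-descent has sensitivity at most $1$ by showing that its update never increases Euclidean distances. This kind of proof is unavailable for any other policy that fills all of a user's items whenever the budget allows it.

\begin{proposition}[Rigidity]
Let $z=(\Gamma,\dots,\Gamma)$, and let $F:[0,\Gamma]^W\to\mathbb R^W$ be $1$-Lipschitz in $\ell_2$. Suppose that $\norm{F(x)-x}_2\le1$ for all $x$, and that $F(x)=z$ whenever $\norm{z-x}_2\le1$. Then $F$ is the $\ell_2$-descent update.
\end{proposition}

\begin{proof}
Suppose $\norm{z-x}_2>1$. Let $y$ be the point of the segment $[x,z]$ at distance $1$ from $z$. Then
\[
\norm{F(x)-z}_2=\norm{F(x)-F(y)}_2\le\norm{x-y}_2=\norm{x-z}_2-1 .
\]
Since $\norm{F(x)-x}_2\le1$, the triangle inequality for $x,F(x),z$ is tight. So $F(x)$ is the point of $[x,z]$ at distance $1$ from $x$.
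\end{proof}

\paragraph{Scope.}
Our lower bounds concern water-filling with an $\ell_2$ budget and Gaussian noise. They do not affect $\ell_2$-descent, or the Policy Laplace algorithm of~\cite{gopi}, which uses an $\ell_1$ budget. The $n$-gram algorithm of Kim et al.~\cite{kim} is specified with the weighted Gaussian policy, which recycles nothing, so it is also unaffected.

\paragraph{Limitations.}
Our databases are adversarial, as the definition of privacy permits. We make no claim about leakage on natural text. Theorem~\ref{thm:secret} needs very large $\Delta$ and says nothing about a secret order at $\Delta=100$. It shows that any repair in that model must move a parameter by a power of $\Delta$, but we have not determined the best power.

\section{Related Work}

\paragraph{Private set union.}
Thresholding noisy counts over an unknown domain goes back to Korolova et al.~\cite{korolova}. Desfontaines et al.~\cite{desfontaines} found the optimal mechanism for one item per user. Update policies, the two descent rules and the threshold~\eqref{eq:calib} are due to Gopi et al.~\cite{gopi}. Later algorithms reuse budget in other ways, through repeated private releases~\cite{swanberg} or through a rerouting step with its own sensitivity proof~\cite{chen}. They are not recycling policies in our sense, and our lower bounds do not apply to them.

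\paragraph{Errors in privacy proofs.}
The closest work is Kulkarni's~\cite{kulkarni}. It discovered the error and observed that the violation arises when budget saved on one item is redirected to another. All our constructions amplify that effect. To our knowledge, no bound growing with $\Delta$ was known, and no violation had been proved for a secret order. Lyu, Su and Li~\cite{lyu} carried out a similar program for the sparse vector technique, separating flawed variants that remain private with worse parameters from those with no finite pure-DP guarantee.

\paragraph{Shuffling.}
A secret random permutation strongly amplifies the privacy of adaptively chosen local randomizers~\cite{erlingsson}. That result requires each step to be private on its own. The steps of an update policy are deterministic, and Corollary~\ref{cor:secret} shows that for $\ell_1$-descent the permutation improves the privacy parameter by at most a factor $\Delta^{o(1)}$.

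\section{Conclusion}

Under its standard calibration, Gaussian $\ell_1$-descent has privacy loss $\Theta(\sqrt{\Delta\log\Delta})$ in the worst order and $\Delta^{1/2\pm o(1)}$ in a secret random order. A constant increase in noise does not repair it, and neither does a constant damping of the recycled budget. Two questions remain. The first is the exact threshold needed to make the algorithm private in a secret order. The second is whether a secret order gives useful protection at the small contribution bounds used in practice.

\end{document}
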